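# A first-moment proof of convergence for optimization over random subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of convergence for the random subspace algorithm of *A new stochastic optimization technique for combating data poisoning attacks*. It rests on one fact: the mean of a $[0,1]$-valued random variable is at least its variance. The level-set lemma and the probability amplification used in earlier proofs are not needed.

The main theorem of that paper, which prescribes $N$ rounds of $T$ subproblems each, is false as printed, already for the loss $\|x\|^2$. We prove it in two corrected forms. The first keeps the printed accuracy, confidence and total number $NT$ of subproblems, and solves the subproblems one after another. It holds whenever the accuracy parameter or the failure probability is at most $1/6$. The second keeps the batches and corrects the parameters. It improves the contraction factor of both earlier proofs, and its number of rounds is optimal up to a logarithmic factor.

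## 1 Introduction

We consider the minimization of a loss $\ell:\mathbb R^d\to\mathbb R$ with a black box that can minimize it on any $k$-dimensional affine subspace. The paper named above (Source, n.d.), which we call the *source paper*, applies the black box to random subspaces through the current point. Its main result, Theorem 3, bounds the work needed to approach the global minimum in terms of a *gap parameter* $\theta$. This parameter measures how much the restricted minimum varies with the subspace.

**Difficulty of the problem.** The two existing proofs, in the source paper and in Gupta et al. (2026), have the same plan. A level-set lemma shows that one sample makes relative progress of order $\sqrt\theta$ with probability $\theta$. Repeated sampling then raises this probability until all rounds are likely to succeed together. This plan costs on the order of $\theta^{-3/2}$ calls to the black box, up to logarithms. The printed theorem promises $\theta^{-1}$, because an inequality is reversed at the end of its proof. Its literal statement cannot be proved, and Proposition 3 gives a counterexample.

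**Our approach.** We track the expected progress. The relative progress of a sample lies in $[0,1]$, and the gap hypothesis says that its variance is at least $2\theta$. Its mean is therefore at least $2\theta$. The expected error decays geometrically, and one application of Markov's inequality finishes the proof.

**Significance of our approach.** The shorter argument also gives the better bound. It recovers the number of calls promised in the source paper, with the printed constants, which neither earlier proof achieves (Theorem 1). When the number of rounds is the resource of interest, a separate one-line estimate strengthens the bounds of both earlier proofs (Theorem 2).

**Organization of this paper.** Section 2 reviews earlier proofs, and Section 3 fixes the definitions. Section 4 states the results, and Section 5 explains the inequality behind them. Section 6 treats clipped losses, and Section 7 concludes. The proofs are in Appendix A.

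## 2 Related Work

**Comparison to existing proofs.** The source paper obtains its level-set lemma from a translation inequality on a compact group, motivated by Kazhdan's Property (T), and a layer-cake estimate. It then transfers the lemma to the Grassmannian.

The closest work, and the simplest earlier proof we know, is Gupta et al. (2026, Lemma 1, Corollary 2 and Theorem 3). They treat continuous losses and linear subspaces containing the current point. They bound the variance by the second moment about the maximum, and split that moment over level sets. They then pass to the quotient, amplify, and require every round to succeed. In our notation their gap parameter is $\sqrt{2\theta}$.

| Proof | Level-set bound and amplification | Contraction per round | Calls, up to logarithms |
|---|---|---|---|
| Source paper, Appendix A.5 | used | $1-\sqrt{2\theta}$ | $\theta^{-3/2}$ |
| Gupta et al. (2026) | used | $1-\sqrt\theta$ | $\theta^{-3/2}$ |
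| Theorem 1 | not used | $1-2\theta$ in mean, with one call | $\theta^{-1}$ |
| Theorem 2 | used | $1-2\sqrt\theta$ | $\theta^{-3/2}$ |

We reuse two observations of the source paper: some plane through the current point contains a global minimizer, and no such plane makes the loss worse. The comparison of the variance with a second moment is the first step of Gupta et al. Our proof of Theorem 2 is a variant of theirs, with the second moment taken about a different point. They remark that their constant can be improved.

**Other sources of ideas.** Iterating an expected contraction is standard in randomized optimization under convexity assumptions; see Stich et al. (2013) for random line searches and Kozak et al. (2019) for random subspaces. Cartis et al. (2021) study global optimization by repeated random embeddings. The inequality between mean and variance is a weak form of that of Bhatia & Davis (2000). Centering at the midpoint of an interval, as we do for Theorem 2, is the usual proof of Popoviciu's variance inequality. Our proofs do not depend on any result from these papers.

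## 3 Preliminaries

**Notation.** Let $1<k<d$, and let $G_{k,d}$ be the set of $k$-dimensional linear subspaces of $\mathbb R^d$ with its uniform probability measure. The loss $\ell$ is continuous. As the algorithm and the theorem of the source paper presuppose, $\ell$ attains its global minimum $\alpha$ and its minimum on each affine $k$-plane. Ties are broken measurably. Put

$$L(x,\eta)=\min_{y\in x+\eta}\ell(y),\qquad M(x)=\max_\eta L(x,\eta),\qquad m(x)=\min_\eta L(x,\eta).$$

If $P_\eta$ is the orthogonal projection onto $\eta$, then $L(x,\eta)=\inf_v\ell(x+P_\eta v)$. Thus $L$ is upper semicontinuous, so it is measurable and the maximum exists.

**The gap hypothesis.** Write $\theta=1-\delta>0$. The hypothesis is

$$\Theta(x):=\frac{\operatorname{Var}_\eta L(x,\eta)}{2\,(M(x)-m(x))^2}\ \ge\ \theta\qquad\text{whenever }M(x)>m(x).\tag{G}$$

The source paper writes $\|L(x,\cdot)\|_2^2$ for the numerator. The lemma it applies concerns functions of mean zero, so the mean has to be subtracted, as Gupta et al. do explicitly. Appendix A.3 shows that no theorem of this kind holds for the uncentered norm.

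**The range of $\delta$.** Every value of $L(x,\cdot)$ is within $(M-m)/2$ of $(M+m)/2$, so $\Theta(x)\le1/8$. We therefore assume

$$7/8\le\delta<1.$$

A smaller $\delta$ is possible only if $M=m$ everywhere, and then the first call returns a global minimizer.

## 4 Our Results

### 4.1 Random Walk

We use the algorithm of the source paper without change.

> **Algorithm 1.** Input: $\ell$, a point $x_0$, a number of rounds $N$ and a batch size $T\ge1$.
>
> For $i=1,\dots,N$:
> 1. Draw $\eta_1,\dots,\eta_T$ independently and uniformly from $G_{k,d}$.
> 2. Use the black box to minimize $\ell$ on each plane $x_{i-1}+\eta_j$.
> 3. Let $x_i$ be the best of the $T$ points found.
>
> Return $x_N$.

A run makes $NT$ calls. Write $e_i=\ell(x_i)-\alpha$, and say that the run *succeeds* if $e_N\le\epsilon_0e_0$. Throughout, $\epsilon_0,\gamma\in(0,1)$.

### 4.2 Convergence Analysis

Theorem 3 of the source paper claims success with probability at least $1-\gamma$ for the following parameters, which we round up to integers:

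$$N_0=\left\lceil\frac{\log(1/\epsilon_0)}{\log(2/\delta)}\right\rceil,\qquad T_0=\left\lceil\frac{\log N_0+\log(2/(3\gamma))}{\log(1/\delta)}\right\rceil.$$

Our main result shows that these $N_0T_0$ calls suffice if the current point is updated after each call.

**Theorem 1** *Assume (G). After $n$ rounds of Algorithm 1, with any batch size,*

$$\mathbb E\,e_n\le\delta^{2n}e_0.$$

*Hence the run succeeds with probability at least $1-\gamma$ whenever*

$$n\ge\frac{\log(1/\epsilon_0)+\log(1/\gamma)}{2\log(1/\delta)}.\tag{1}$$

*In particular, if $\min(\epsilon_0,\gamma)\le1/6$, then $N_0T_0$ rounds of batch size one suffice.*

The next result keeps the schedule of few rounds and large batches.

**Theorem 2** *Assume (G). For all $N,T\ge1$, with probability at least $(1-\delta^T)^N$,*

$$e_N\le\bigl(1-2\sqrt\theta\bigr)^Ne_0.$$

*Hence the run succeeds with probability at least $1-\gamma$ for*

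$$N=\left\lceil\frac{\log(1/\epsilon_0)}{-\log(1-2\sqrt\theta)}\right\rceil,\qquad T=\left\lceil\frac{\log(N/\gamma)}{\log(1/\delta)}\right\rceil.$$

The printed schedule itself cannot be kept.

**Proposition 3** *Let $a\ge1$ be an integer, $d=2a+2$, $k=2$, $\ell(x)=\|x\|^2$ and $x_0\ne0$. Then (G) holds with*

$$\theta=\frac{a}{2(a+1)^2(a+2)},$$

*and Algorithm 1 succeeds with probability at most $NT\epsilon_0^{a/N}$. For fixed $\epsilon_0$ and $\gamma<2/3$, the success probability with parameters $(N_0,T_0)$ tends to zero as $a\to\infty$.*

The proofs are in Appendices A.1–A.3. We add four comments.

1. The bound (1) holds for all $\epsilon_0$ and $\gamma$. Only its comparison with $N_0T_0$ needs a proviso, and some proviso is unavoidable: $\epsilon_0=1/2$ and $\gamma=2/3$ give $T_0=0$.
2. For a concrete counterexample take $d=42$, $\delta=0.999$, $\epsilon_0=1/2$ and $\gamma=0.01$. Then $\Theta=5/4851>1-\delta$, $N_0=1$ and $T_0\le4200$. The success probability is at most $4200\cdot2^{-20}<0.005$, against the claimed $0.99$.
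3. The error in the source paper is the replacement of the contraction factor $1-\sqrt{1-\delta}$ by the smaller number $\delta/2$. There is also a minor slip in $T_0$, which ensures only $N_0\delta^{T_0}\le3\gamma/2$. Before these steps, its proof arrives at $e_N\le(1-\sqrt{2\theta})^Ne_0$ with probability $(1-\delta^T)^N$. Theorem 2 implies this.
4. In Proposition 3, success with probability $1/2$ requires $N\log(2NT)\ge a\log(1/\epsilon_0)$, and $a\sim(2\theta)^{-1/2}$. So the number of rounds in Theorem 2 is optimal up to a factor $O(\log(2NT))$.

## 5 Main theoretical technique

Let $Z=(M-L)/(M-m)$ be the relative progress of a sample. It lies in $[0,1]$, so (G) gives

$$\mathbb EZ\ \ge\ \mathbb EZ^2\ \ge\ \operatorname{Var}Z\ \ge\ 2\theta.\tag{2}$$

This line replaces the level-set lemma.

**Why the mean gives a better bound.** A variance of order $\theta$ can come from frequent gains of size $\sqrt\theta$. It can also come from gains of size one that occur with probability of order $\theta$. A level-set bound has to cover both cases, so it uses the smaller gain together with the smaller probability. It thus credits each call with progress of order $\theta^{3/2}$. In both cases the mean gain is at least $2\theta$.

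**Generality.** The proofs use only two geometric facts: every admissible plane contains the current point, and one of them contains a global minimizer. They therefore also apply to linear subspaces through the current point, with (G) stated for that family. This covers the iteration of Gupta et al. and Algorithm 3 of the source paper. The experiments in both papers use batch size one, which Theorem 1 covers.

## 6 Robustness

The source paper studies robustness through the clipped loss $\ell_{\alpha'}=\max(\ell,\alpha')$. Since we do not need smoothness, the corrected forms of its Theorem 8 follow directly.

**Corollary 4** *Let $\alpha<\alpha'\le\ell(x_0)$, and suppose that $\ell_{\alpha'}$ satisfies (G). Then Theorems 1 and 2 hold for Algorithm 1 run on $\ell$, with $e_i=\max(\ell(x_i)-\alpha',0)$.*

The proof is in Appendix A.4.

## 7 Discussion

The gap hypothesis gives a lower bound on the expected progress of a single call, and convergence follows from that bound alone. Batches are not needed to obtain high confidence. Their use is to reduce the guaranteed number of rounds from order $\theta^{-1}$ to order $\theta^{-1/2}$. As in the earlier work, verifying (G) for a given loss is a separate problem.

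## References

R. Bhatia and C. Davis (2000). A better bound on the variance. *American Mathematical Monthly* 107, 353–357.

C. Cartis, E. Massart and A. Otemissov (2021). Global optimization using random embeddings. arXiv:2107.12102.

K. Gupta, S. D. Miller, P. Ravikumar and R. Venkatesan (2026). Stochastic global optimization of continuous functions via random walks on Grassmannians. arXiv:2605.14151.

D. Kozak, S. Becker, A. Doostan and L. Tenorio (2019). Stochastic subspace descent. arXiv:1904.01145.

Source (n.d.). *A new stochastic optimization technique for combating data poisoning attacks.* Manuscript.

S. U. Stich, C. L. Müller and B. Gärtner (2013). Optimization of convex functions with Random Pursuit. *SIAM Journal on Optimization* 23. arXiv:1111.0194.

## A Appendix

### A.1 Proof of Theorem 1

**Proof.** Condition on the run up to $x=x_{i-1}$. Every plane $x+\eta$ contains $x$, and one of them contains a global minimizer. Hence $M(x)\le\ell(x)$ and $m(x)=\alpha$.

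If $M(x)=\alpha$, then $e_i=0$. Otherwise, for any one sample $\eta$ of the round, put

$$Z=\frac{M(x)-L(x,\eta)}{M(x)-\alpha}\in[0,1].$$

Then

$$e_i\le L(x,\eta)-\alpha=(1-Z)(M(x)-\alpha)\le(1-Z)\,e_{i-1},\tag{3}$$

and $\mathbb EZ\ge\mathbb EZ^2\ge\operatorname{Var}Z\ge2\theta$. In both cases the conditional mean of $e_i$ is at most $(1-2\theta)e_{i-1}\le\delta^2e_{i-1}$. Thus $\mathbb E\,e_n\le\delta^{2n}e_0$, and Markov's inequality gives

$$\Pr[e_n>\epsilon_0e_0]\le\delta^{2n}/\epsilon_0.$$

(If $e_0=0$, the left side is zero.) The right side is at most $\gamma$ exactly when (1) holds. ∎

**The printed constants.** Suppose $\min(\epsilon_0,\gamma)\le1/6$. If $\epsilon_0\le1/6$, then $\epsilon_0<(\delta/2)^2$ and so $N_0\ge3$. In either case, therefore, $\gamma\le N_0^2/6$. By definition, $\delta^{T_0}\le3\gamma/(2N_0)$ and $1/\epsilon_0\le(2/\delta)^{N_0}$. Hence

$$\frac{\delta^{2N_0T_0}}{\epsilon_0}\le\left(\frac{9\gamma^2}{2\delta N_0^2}\right)^{N_0}\le\left(\frac{3\gamma}{4\delta}\right)^{N_0}\le\gamma,$$

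so $n=N_0T_0$ satisfies (1). ∎

### A.2 Proof of Theorem 2

**Proof.** Condition on the past as before. If $M(x)=\alpha$, then $e_i=0$. Otherwise let $Z$ be as in (3). The quantity $(Z-\sqrt\theta)^2$ is at most $\theta$ when $Z\le2\sqrt\theta$, and is always at most $1$. So

$$2\theta\le\operatorname{Var}Z\le\mathbb E(Z-\sqrt\theta)^2\le\theta+\Pr[Z>2\sqrt\theta].$$

Each sample thus has $Z\le2\sqrt\theta$ with probability at most $\delta$. By independence and (3), we have $e_i\le(1-2\sqrt\theta)e_{i-1}$ with conditional probability at least $1-\delta^T$. Multiplying over the rounds proves the first claim. The stated parameters give $(1-2\sqrt\theta)^N\le\epsilon_0$ and $(1-\delta^T)^N\ge1-N\delta^T\ge1-\gamma$. ∎

### A.3 Proof of Proposition 3

**Proof.** For $x\ne0$ we have $L(x,\eta)=\|P_{\eta^\perp}x\|^2$, $M(x)=\|x\|^2$ and $m(x)=0$. By rotation invariance, the ratio $Y=L(x,\eta)/\|x\|^2$ has the law of

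$$\frac{g_3^2+\dots+g_d^2}{g_1^2+\dots+g_d^2},$$

where the $g_j$ are independent standard Gaussians. This is the $\operatorname{Beta}(a,1)$ law, so $\Pr[Y\le y]=y^a$ on $[0,1]$. Therefore $\mathbb EY=a/(a+1)$ and $\mathbb EY^2=a/(a+2)$, and $\Theta(x)=\frac12\operatorname{Var}Y$ has the stated value.

The iterates are almost surely nonzero, and each round multiplies the loss by the smallest of its $T$ ratios. A run can succeed only if one of its $NT$ ratios is at most $\epsilon_0^{1/N}$. By a union bound, this has probability at most $NT\epsilon_0^{a/N}$.

For fixed $\epsilon_0$ and $\gamma<2/3$, we have $N_0\le\lceil\log_2(1/\epsilon_0)\rceil$ and $1\le T_0=O(a^2)$. The bound therefore tends to zero. ∎

**The uncentered norm.** With $\mathbb EL^2$ in place of the variance, the same example has $\Theta=a/(2(a+2))\ge1/6$. The hypothesis would then hold with $\delta=5/6$ for every $a$. Yet $NT\epsilon_0^{a/N}\to0$ for any fixed $N$ and $T$. Under that reading, no parameters depending only on $\delta$, $\epsilon_0$ and $\gamma$ could work.

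### A.4 Proof of Corollary 4

**Proof.** A minimizer of $\ell$ on a set also minimizes $\ell_{\alpha'}$ on that set. A run on $\ell$ is therefore a valid run on the continuous loss $\ell_{\alpha'}$, whose minimum is $\alpha'$. Apply Theorems 1 and 2 to that loss. ∎
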